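# The Size of Linear Branching Trees for Indefinite Quadratic Constraints, with Applications to Products of Affine Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a power of $\log(1/\varepsilon)$, how many linear branchings and cuts are needed to resolve the constraint $|u|^2-|v|^2\le z$ to accuracy $\varepsilon$, where $u\in R^p$, $v\in R^q$ and $p\ge q\ge1$ are fixed. Arbitrary hyperplanes are allowed, auxiliary variables are not, and the constraint must be resolved over a whole box. The answer is $\varepsilon^{-\theta}$, with $\theta=p/2+q/(2p-2)$ for $q<p$ and $\theta=(p+1)/2$ for $q=p$. The usual exponent $(p+q)/2$ is thus optimal only for $(p,q)=(2,1)$ and for $(1,1)$, the case of a product of two affine fractional functions. For a sum of $k$ such products with the same two denominators, the exponent drops from $k$ to $(k+1)/2$.

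**Key words:** Product of fractional functions, indefinite quadratic constraint, branch and cut, binary space partition, lower bound.

## 1. Introduction

Many global optimization methods remove a nonconvex constraint by repeatedly splitting the space with hyperplanes. Some splits are branchings, and others are cuts whose far side is discarded. Their total number is a standard measure of the size of such a method (see, e.g. [2]).

Muu, Tam and Schaible [11] applied this approach to linear fractional programs with the additional constraint

$$\frac{f_1}{f_2}\,\frac{f_3}{f_4}+\sigma\le0, \tag{1}$$

where the $f_i$ are affine and the denominators are positive. They branch on the single ratio $f_1/f_2$ and add only linear inequalities, so that every subproblem is again a linear fractional program. If all intervals are refined to accuracy $\varepsilon$, the tree has $O(1/\varepsilon)$ leaves. We ask whether other hyperplanes can do better, for (1) and for constraints with more terms.

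After division by $f_2$, constraint (1) becomes $|u|^2-|v|^2\le z$ with scalar $u,v$. Sums of products, and sums of a product and a convex quadratic function as in [10], give the same constraint with $u\in R^p$ and $v\in R^q$. Let $p\ge q$. To our knowledge, two bounds on the size of a tree were available. A grid with one cut per cell gives $O(\varepsilon^{-(p+q)/2})$. Restriction to $v=0$ gives $\Omega(\varepsilon^{-p/2})$ by the midpoint argument (cf. [9]); this is the classical order for approximating convex bodies [6].

Work on piecewise linear approximation of saddles [1, 4, 13] has improved the constant in the first bound, whose order is unavoidable when convex affine pieces are counted. Fewer subproblems suffice if convex quadratic programs [15] or auxiliary variables [3] are admitted. We admit neither.

In this paper we find the exact exponent for all fixed $p\ge q\ge1$. It always exceeds $p/2$, and it is less than $(p+q)/2$ whenever $p+q\ge4$. The upper bound, in Section 2, uses a sweep in one parameter, which for $p=q$ generalizes the ratio used in [11]. The lower bound, in Section 3, is the main part of the paper. It holds for every choice of hyperplanes. For (1) itself it reduces to an elementary area count, which shows that the tree of [11] is optimal up to one logarithm. Section 4 returns to fractional programs.

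The lower bound concerns trees that resolve the constraint over a whole box and therefore serve every objective. An algorithm that prunes with one particular objective may visit fewer nodes.

## 2. An Algorithm for Resolving an Indefinite Quadratic Constraint by Linear Inequalities

Let $n=p+q$, $x=(u,v)\in R^p\times R^q$ and $g(x)=|u|^2-|v|^2$. All constants may depend on $p$ and $q$.

A *linear tree* on a polyhedron $P$ is a finite binary tree whose nodes carry closed polyhedra, called cells. The root carries $P$. The cell of an inner node is divided between its children by a hyperplane through its interior. A prescribed split that misses the interior is skipped.

An *$\varepsilon$-tree* is a linear tree on $[-1,1]^n\times R$ in which every leaf is either

- *accepted*, and $g(x)\le z+\varepsilon$ holds on its cell, or
- *rejected*, and $g(x)\ge z$ holds on its cell.

The accepted cells, being closed, cover the set $g(x)\le z$. Let $T_{p,q}(\varepsilon)$ be the least number of leaves of an $\varepsilon$-tree.

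Trees can be pulled back along affine maps. Hence $T_{p,q}=T_{q,p}$ and $T_{p,q}\ge T_{p,q-1}$. Every translation of $x$ extends to an affine map of $(x,z)$ preserving volume and $z-g(x)$. Also, replacing $g$ by a function within $\delta$ of it costs at most $2\delta$ in accuracy, after a shift of $z$.

Let $F,G$ be continuous on a polyhedron $P$, with $t_0\le F\le t_1$. Assume that, for every $t\in[t_0,t_1]$, each of the sets $\{F\le t\}$ and $\{G\le t\}$ is cut out of $P$ by at most $M$ linear inequalities.

ALGORITHM 1

*Initialization.* Take $P$ as the current cell and set $t:=t_1$.

*Iteration.*

(a) Impose the inequalities of $\{G\le t\}$ on the current cell one at a time. Accept each piece that is cut off.

(b) Impose the inequalities of $\{F\le t\}$ one at a time. Reject each piece that is cut off.

(c) If $t=t_0$, reject the current cell and terminate. Otherwise set $t:=\max\{t_0,t-\varepsilon\}$ and repeat.

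The algorithm also terminates if the whole current cell is cut off.

At the start of an iteration, $F\le t+\varepsilon$ on the current cell. Thus a piece accepted in (a) satisfies $F\le G+\varepsilon$. A piece rejected in (b) or (c) satisfies $F\ge t\ge G$. The number of leaves is

$$O\big(M(1+(t_1-t_0)/\varepsilon)\big). \tag{2}$$

REMARKS. (1) In the plane of $(F,G)$ the algorithm follows a staircase, a familiar device in monotonic optimization [14]. The point here is that the numbers of inequalities for $F$ and $G$ are added, whereas a grid multiplies them.

(2) For $0<\gamma\le1$, the unit sphere of $R^p$ has a $\sqrt\gamma$-net $\{e_i\}$ with $O(\gamma^{-(p-1)/2})$ points. The polyhedral function $\|u\|_\gamma=\max_i e_i\cdot u$ satisfies $(1-\gamma)|u|^2\le\|u\|_\gamma^2\le|u|^2$.

Put

$$\theta=\frac p2+\frac{q}{2(p-1)}\quad\text{if }q<p,\qquad \theta=\frac{p+1}2\quad\text{if }q=p.$$

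THEOREM 1. *For fixed $p\ge q\ge1$ we have $T_{p,q}(\varepsilon)=O(\varepsilon^{-\theta})$ as $\varepsilon\to0$.*

*Proof.* It suffices to reach accuracy $O(\varepsilon)$.

Let first $q<p$. Take $\gamma=\varepsilon^{q/(p-1)}$ and $s=\sqrt{\varepsilon/\gamma}\le1$. Divide the range of $u$ into $O(s^{-p})$ cubes of side at most $s$. Let $\psi(v)$ be a maximum of $O(\varepsilon^{-q/2})$ tangent planes that approximates $|v|^2$ within $\varepsilon$. Over the cube with centre $u_0$, apply Algorithm 1 to

$$F=\|u-u_0\|_\gamma^2,\qquad G=\psi(v)+z-2u_0\cdot u+|u_0|^2.$$

Then $F-G=g-z+O(\varepsilon)$, $0\le F=O(\varepsilon/\gamma)$ and $M=O(\gamma^{-(p-1)/2})$. By (2), the total number of leaves is of order at most

$$(\gamma/\varepsilon)^{p/2}\,\gamma^{-1}\,\gamma^{-(p-1)/2}=\varepsilon^{-p/2}\gamma^{-1/2}=\varepsilon^{-\theta}.$$

Let now $q=p$. Two cuts reduce the root cell to the polytope $P$ on which $|z|\le n+1$. On $P$ we have $|z-g|\le2n+1$. Translate $x$ by a fixed vector, choosing first its $v$-part and then its $u$-part large, so that $|v|\ge1$ and $1\le z\le|u|^2-1$ on the image of $P$. With $U=\|u\|_\varepsilon$ and $V=\|v\|_\varepsilon$, put

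$$F=\frac{U+\sqrt{U^2-z}}{z},\qquad G=\frac{V+\sqrt{V^2+z}}{z}.$$

For small $\varepsilon$ these functions are well defined, positive and bounded. For $t>0$,

$$F\le t\iff U\le tz,\ \ 2tU\le t^2z+1,$$
$$G\le t\iff V\le tz,\ \ 2tV\le t^2z-1.$$

Thus $M=O(\varepsilon^{-(p-1)/2})$. Furthermore,

$$F-G=\frac{U^2-V^2-z}{z}\left(\frac1{U+\sqrt{V^2+z}}+\frac1{V+\sqrt{U^2-z}}\right).$$

The factor multiplying $U^2-V^2-z$ is bounded below by a positive constant, and $U^2-V^2=g+O(\varepsilon)$. So Algorithm 1 reaches accuracy $O(\varepsilon)$ with $O(\varepsilon^{-(p+1)/2})$ leaves. ∎

In the second construction the constraint reads $(U-V)\cdot(U+V)/z\le1$. On its boundary the parameter $t$ equals the ratio $(U+V)/z$, as in [11].

## 3. A Lower Bound for Arbitrary Linear Trees

THEOREM 2. *For fixed $p\ge q\ge1$ there is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

$$T_{p,q}(\varepsilon)\ge\varepsilon^{-\theta}/\log^C(1/\varepsilon).$$

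*For $p=q=1$ we have $T_{1,1}(\varepsilon)=\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$.*

Volume arguments near a saddle go back to Chazelle [5], whose construction was applied to binary space partitions in [12]. We use such an argument, but convexity and disjointness of the cells cannot suffice. Indeed, replace $|u|^2$ and $|v|^2$ by maxima of tangent planes. The region below the resulting graph splits into $O(\varepsilon^{-p/2})$ convex cells, and the region above it into $O(\varepsilon^{-q/2})$. The proof must therefore use the order in which hyperplanes are introduced.

Fix an $\varepsilon$-tree with $N$ leaves. Put $L=(2\varepsilon)^{-1/2}$ and replace $(x,z)$ by $(Lx,L^2z+1)$. Now $x$ ranges over $X=[-L,L]^n$, rejected cells satisfy $z\le g(x)+1$, and every point $\hat x=(x,g(x))$ lies in a rejected cell.

We write $A\lesssim B$ for $A=O(B)$. We write $A\preceq B$, or $A=\tilde O(B)$, if a fixed power of $\log L$ is allowed as a factor. The measure of a set $S$ is $|S|$. Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[x,x]=g(x)$, and define $\nabla f$ by $df(\xi)=2[\nabla f,\xi]$.

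A *frame* is a linear coordinate system in which $g=|u|^2-|v|^2$. Measure is the same in all frames, but the Euclidean norm is not. The two parts of a vector $\xi$ in a frame are denoted by $\xi_u,\xi_v$.

For almost every $x\in X$, the point $\hat x$ is interior to one rejected cell $K$, and the upward ray from $\hat x$ leaves $K$ through the hyperplane of exactly one ancestor $\nu(x)$. We ignore the other $x$. Let $S_K$ be the set of $x$ belonging to $K$. If the hyperplane of a node $\nu$ is $z=H_\nu(x)$, write

$$h_\nu(x)=H_\nu(x)-g(x)=c_\nu-g(x-a_\nu),\qquad \nabla h_\nu(x)=a_\nu-x.$$

For $x,x'\in S_K$ we have

$$0\le h_{\nu(x)}(x)\le1,\qquad h_{\nu(x)}(x')\ge0,\qquad g(x-x')\le4. \tag{3}$$

The last inequality holds because $z-g=g(x-x')/4$ at the midpoint of $\hat x$ and $\hat x'$.

Call $x'\in S_K$ *earlier* than $x\in S_K$ if $\nu(x')$ equals $\nu(x)$ or is an ancestor of it. In that case every leaf on the lower side of $\nu(x)$ is also on the lower side of $\nu(x')$. Hence

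$$h_{\nu(x')}\ge0\ \text{ on every set }S_{K'}\text{ that contains a point with node }\nu(x). \tag{4}$$

We need four lemmas.

LEMMA 1. *Let $S\subset R^n$ be bounded and of positive measure, with $|g(x-x')|\le\ell^2$ for $x,x'\in S$. In a suitable frame, $S$ lies in an axis-parallel box $Q$ with sides $O(\ell)$, and the closed convex hull of $S$ contains the concentric box $n^{-3/2}Q$.*

*Proof.* By polarization, $|[\xi,\xi']|\le2\ell^2$ for $\xi,\xi'\in S-S$. By bilinearity, $|g|\le2\ell^2$ on differences of points of the hull. By John's theorem [8], the hull contains an ellipsoid whose $n$-fold dilate contains the hull. Diagonalize the ellipsoid and $g$ simultaneously, and let $Q$ circumscribe the dilate. ∎

LEMMA 2. *If $S\subset S_K$ lies in a ball of radius $\ell\ge1$ in some frame, then in that frame $\int_S|x-a_{\nu(x)}|\,dx\lesssim\ell^q$.*

*Proof.* By (3), points of $S$ whose $v$-parts lie in one unit cube are at bounded distance. Thus $S$ is covered by $O(\ell^q)$ unit balls.

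Let $h$ be the minimum of the $h_\nu$ over the ancestors bounding $K$ from above. If $g(e)>0$, then $h$ is concave on every line parallel to $e$. On such a line, the integral of $|h'|$ over $\{0\le h\le1\}$ is at most 2. Hence $\int_S|[x-a_{\nu(x)},e]|\,dx\lesssim\ell^q$. Apply this to a fixed basis of vectors with $g(e)>0$. ∎

Given an axis-parallel box whose $v$-sides are at least $k$, cut each $v$-side into intervals of length between $k$ and $2k$, and leave the $u$-sides whole. We call the resulting boxes *$k$-blocks*.

LEMMA 3. *Let $Y$ be a subset of such a box $Q$ with $|Y|\succeq|Q|$, carrying a measurable rank function with finitely many values. Outside a subset of measure at most $|Y|/10$, every $y\in Y$ has the following properties.*

*(a) For every $e\in R^q$, the block of $y$ contains a point $y+\xi\in Y$ with $e\cdot\xi_v\succeq k|e|$.*

*(b) The block of $y$ contains points $y+\xi^1,\dots,y+\xi^q\in Y$ of rank at most that of $y$, with $|\det(\xi^1_v,\dots,\xi^q_v)|\succeq k^q$.*

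*Proof.* In each block $Q'$, remove the points whose $v$-part is within $\delta k$ of the boundary of the convex hull of the $v$-parts of $Y\cap Q'$. Remove also each $y$ for which the points of $Y\cap Q'$ of rank at most that of $y$ have measure less than $\delta|Q'|$. The total loss is $O(\delta|Q|)$, so we may take $\delta\succeq1$.

The first removal gives (a). In (b), the available vectors $\xi_v$ fill a set of measure at least $\delta k^q$. By Cramer's rule, a bounded set in $R^q$ all of whose determinants are at most $\Delta$ in absolute value has measure $O(\Delta)$. ∎

LEMMA 4. *Let $1\le j\le q\le p-1$, $R\ge1$ and $1\le k\le r\le L^2$. Let $Y$ be a set on which $|x|\preceq R$, $g(x)\succeq R^2$, and $g$ varies by at most 1. Suppose that every $x\in Y$ has unit vectors $b_1,\dots,b_j$ and numbers $\beta_1,\dots,\beta_j$ with $[b_i,x]=0$, $|b_1\wedge\dots\wedge b_j|\succeq1$ and*

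$$[b_i,\zeta]+\beta_i\,g(\zeta)\ge-\tilde O(k)\quad\text{whenever }x+\zeta\in Y. \tag{5}$$

*Then the part of $Y$ in any ball of radius $r$ is covered by $\tilde O((r/k)^{n-1-j})$ balls of radius $k$.*

*Proof.* Let $1/\delta$ be a sufficiently high power of $\log L$. For each $x$, let $r_0$ be $1/\max_i|\beta_i|$ truncated to the interval $[k,2r]$. Split $Y$ into $\tilde O(1)$ classes in which $x/R$ and the $b_i$ vary by at most $\delta$, the number $r_0$ varies by at most a factor 2, and the $\beta_i$ of largest modulus has a fixed sign $\pm$.

Fix a class and a member $x^0=(u^0,v^0)$, with data $b_i^0,r_0$. Let $x$ and $x+\zeta$ be members with $d=|\zeta|\in[k/\delta,2r]$. From $|[2x+\zeta,\zeta]|\le1$ we obtain

$$|[x^0/R,\zeta]|\lesssim\delta d. \tag{6}$$

Suppose that $d\le\delta r_0$. Then the quadratic terms in (5) are $O(\delta d)$. Applying (5) at both points gives $|[b_i^0,\zeta]|\preceq\delta d$. The vectors $x^0/R,b_1^0,\dots,b_j^0$ have exterior product of norm $\succeq1$. So $\zeta$ is within $d/2$ of a fixed subspace of dimension $n-1-j$.

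Suppose that $d\ge r_0/\delta$. Then (5) gives $\pm g(\zeta)\ge-\tilde O(\delta d^2)$. The hyperplane $[x^0,\cdot]=0$ contains the subspaces

$$\{(u,0):u\cdot u^0=0\},\qquad \{((v\cdot v^0)u^0/|u^0|^2,\ v):v\in R^q\},$$

on which $g\succeq|\cdot|^2$ and $-g\succeq|\cdot|^2$, respectively. Both have dimension at least $j$. So the hyperplane contains a $j$-dimensional subspace $E$ on which $\mp g\succeq|\cdot|^2$. If $\zeta$ were within $\delta d$ of the span of $E$ and $x^0$, then by (6) it would be within $\tilde O(\delta d)$ of $E$. This would give $\mp g(\zeta)\succeq d^2$, a contradiction.

In each of the two ranges, therefore, a fixed orthogonal projection onto a space of dimension $n-1-j$ keeps at least the fraction $\delta$ of the distance. Now absorb $1/\delta$ in $\tilde O$. Using maximal separated subsets, we cover the class by $\tilde O((r/r_0)^{n-1-j})$ balls of radius $r_0$, and its part in each of them by $\tilde O((r_0/k)^{n-1-j})$ balls of radius $k$. The omitted ranges of distances cost only a power of $1/\delta$. ∎

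*Proof of Theorem 2.* If $p=q=1$, then $h_\nu=c_\nu-(u-v-\alpha)(u+v-\beta)$ for some $\alpha,\beta$. The set $\{x\in X:0\le h_\nu\le1\}$ has area $O(\log L)$. These sets cover almost all of $X$, so $N\gtrsim L^2/\log L$.

For $p\ge2$ we have $T_{p,p}\ge T_{p,p-1}$, and the two exponents agree. So let $q\le p-1$, and put

$$\tau=N/L^p,\qquad w=L^n/N=L^q/\tau.$$

We must show that $L^q\preceq\tau^{p-1}$. We shall find a subset of $X$ of measure $\succeq L^n$ in which the points with any given node have measure $\preceq\tau^{p-2}$.

Let $\Gamma=(\log L)^{C_0}$ with $C_0$ sufficiently large. Until stated otherwise, the powers hidden in $\preceq$ do not depend on $C_0$. We may assume $\tau\le L/\Gamma^2$, since otherwise the required bound already holds. In particular $w\ge\Gamma^2$.

*Step 1. A piece of each leaf, and a distant point.* Keep only the leaves with $|S_K|\ge w$. They carry at least half of $X$. For such a leaf put $S_0=S_K$, $\ell_i=2^{1-i}\sqrt n\,L$ and

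$$S_{i+1}=\{x\in S_i:|g(x-y)|\le\ell_{i+1}^2\text{ for all }y\in S_i\}.$$

Then $|g|\le\ell_i^2$ on $S_i-S_i$. By Lemma 1, $|S_i|\lesssim1$ once $\ell_i\le8$. Hence $|S_i\setminus S_{i+1}|\succeq|S_K|$ for some $i$ with $\ell:=\ell_i>8$.

Use the frame that Lemma 1 gives for $S_i$. By Lemma 2, half of $S_i\setminus S_{i+1}$ satisfies

$$|x-a_{\nu(x)}|\preceq\ell^q/w\lesssim\ell/\Gamma^2.$$

From this half choose a set $S$ of diameter at most $\kappa\ell$ with $|S|\succeq|S_K|$, where $\kappa$ is a small constant. Translate a point of $S$ to the origin. As this point is not in $S_{i+1}$, (3) provides $y\in S_i$ with $g(y)<-\ell^2/4$, and $|y|\lesssim\ell$.

For each ancestor $\nu$ bounding $K$ from above, put $\lambda_\nu=h_\nu(y)/|g(y)|\ge0$. The identity

$$h_\nu(y)=h_\nu(x)+2[a_\nu-x,y-x]-g(y-x)$$

shows that

$$1/2\le\lambda_{\nu(x)}\le2\qquad(x\in S). \tag{7}$$

*Step 2. After a projective map, the pieces are dense in boxes.* Put $\omega=y/g(y)$ and

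$$J(x,z)=1-2[\omega,x]+g(\omega)z,\qquad \Pi(x,z)=\frac{(x-z\omega,\ z)}{J(x,z)}.$$

The projective map $\Pi$ has Jacobian $J^{-n-2}$ and preserves the graph of $g$. Write $J(x)=J(\hat x)$ and $\Pi(\hat x)=(x^*,g(x^*))$. For a function $f$, define $f^*(x^*)=f(x)/J(x)$. Direct substitution gives

$$g(x^*-x'^*)=\frac{g(x-x')}{J(x)J(x')}, \tag{8}$$

$$\frac1{J(x)}=I(x^*):=1+2[\omega,x^*]+g(\omega)g(x^*).$$

It also shows that $h_\nu^*+\lambda_\nu g$ is affine.

Let $W\subset K$ be the convex hull of $\kappa\hat y$ and the points $\hat x$, $x\in S$. On $W$ we have $|x|\lesssim\kappa\ell$ and $|z|\lesssim\kappa\ell^2$, so $1/2\le J\le2$. Let $S^*$ be the image of $S$, and let $Z$ be its convex hull. In the same way $1/2\le I\le2$ on $Z$.

The convex set $\Pi(W)$ projects onto $Z$. It contains the segment from $0$ to $\Pi(\kappa\hat y)$, which is vertical and has length $\gtrsim\ell^2$. Averaging the set with this segment gives $|W|\gtrsim\ell^2|Z|$.

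The sets $W$ of different leaves have disjoint interiors. Those with a given $\ell$ lie in a layer $|z-g|\lesssim\ell^2$, of volume $O(\ell^2L^n)$. There are $O(\log L)$ values of $\ell$, so $\sum_K|Z|\preceq L^n$. On the other hand $\sum_K|S^*|\succeq L^n$. After discarding further leaves, we retain the latter bound and have $|S^*|\succeq|Z|$ for each leaf.

Apply Lemma 1 to $S^*$, and use the resulting frame for starred vectors. We get a box $Q\supset S^*$ with $|S^*|\succeq|Q|$ and all sides $O(L)$. Let its $u$-sides be $1/\tau_1\le\dots\le1/\tau_p$, and let $m$ be its shortest $v$-side.

By (3) and (8), a line parallel to a $u$-axis meets $S^*$ in a set of diameter at most 4. Hence all $\tau_i\succeq1$. From $w\preceq|Q|\preceq mL^{q-1}/(\tau_1\tau_2)$ we obtain

$$\tau_1\tau_2\preceq\tau m/L\lesssim\min\{\tau,\ m/\Gamma^2\}. \tag{9}$$

The quadratic polynomial $I$ is bounded on $n^{-3/2}Q$, so its $v$-derivatives are $O(1/m)$ on $Q$. On $S^*$ we have $g(\nabla I)=g(\omega)I<0$, so the $u$-part of $\nabla I$ is shorter than its $v$-part. Therefore

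$$|\nabla I|\lesssim1/m\quad\text{on }S^*. \tag{10}$$

*Step 3. Slopes.* For $x\in S$ put $s(x)=\nabla h^*_{\nu(x)}(x^*)$. We shall shrink $S$ several times, keeping $Q$ and the bound $|S^*|\succeq|Q|$.

Since all $\lambda_\nu\ge0$, the function $\min_\nu h_\nu^*$ is concave along the $u$-axes. On $S^*$ its values lie in $[0,2]$. As in Lemma 2, $\int_{S^*}|s_{u_i}|\lesssim\tau_i|Q|$. After discarding at most half of $S^*$, we have $|s_{u_i}|\preceq\tau_i$ for all $i$.

If $x,x'\in S$ and $\xi=x'^*-x^*$, then $|s_u(x)\cdot\xi_u|\preceq1$, and (3) gives

$$0\le h^*_{\nu(x)}(x'^*)\le2+2s_u(x)\cdot\xi_u-2s_v(x)\cdot\xi_v-\lambda_{\nu(x)}g(\xi).$$

Apply Lemma 3(a) with $k=1$ and $e=s_v(x)$. By (7), after one more discard we have $|s_v|\preceq1$ on $S$.

Next restrict $S$ so that $R\le1+|s|\le2R$, where $R\ge1$ is a power of two. Let $\rho$ be $\min\{R,1+\tau_2\}$ rounded down to a power of two. Keep only the leaves with one pair $(R,\rho)$, chosen so that still $\sum_K|S|\succeq L^n$. All coordinates of $s$ other than $s_{u_1}$ are $\tilde O(\rho)$, and by (9)

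$$1\le\rho\le R,\qquad R\rho\preceq\min\{\tau,\ m/\Gamma^2\}. \tag{11}$$

*Step 4. Good points and their frames.* Rank the points of $S^*$ by the depth of their nodes. Apply Lemma 3 for $k=\Gamma$, $\Gamma\rho$ and $\Gamma R$. This is allowed because $k/m\preceq1/\Gamma$. Call $x\in S$ *good* if $x^*$ has properties (a) and (b) for all three values. The good points have total measure $\succeq L^n$.

By (8), the linear map $A_x=J(x)\,\partial x^*/\partial x$ preserves $g$. The *frame at $x$* is obtained by giving a vector $\zeta$ the coordinates of $A_x\zeta$. Differentiating $f=f^*/I$ shows that, in this frame,

$$\nabla f(x)=\nabla f^*(x^*)-f(x)\nabla I(x^*). \tag{12}$$

In particular, by (10),

$$a_{\nu(x)}-x=s(x)+O(1/m)\qquad(x\in S). \tag{13}$$

Let $x'\in S$ be such that $x'^*=x^*+\xi$ lies in the $k$-block of $x^*$. Denote the data of $\nu(x')$ by $h',a',\lambda'$. Then $|\xi_u|\preceq1$ and $|\xi_v|\lesssim k$. Expanding $h'^*$ at $x'^*$ gives $0\le h'(x)\preceq k^2$. Apply (12) to $h'$ and to $g(\cdot-x')$, using (8) for the latter. In the frame at $x$ we obtain

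$$a'-x=s(x')+\lambda'\xi+\tilde O(k/\Gamma), \tag{14}$$

$$x'-x=J(x')\,\xi+\tilde O(k/\Gamma). \tag{15}$$

*Step 5. Good points with the same node have comparable frames.* Let $x_1,x_2$ be good points with node $\nu$, possibly from different leaves. Write $a=a_\nu$ and $k=\Gamma R$, and let $|\cdot|_1,|\cdot|_2$ be the norms of the two frames.

Take the $q$ earlier points that property (b) supplies for $x_1$. Let their nodes have data $a_i,c_i$, and put $d_i=a_i-a$. By (13), $|c_i|\lesssim R^2$. By (13) and (14), in the first frame $d_i=\lambda_i\xi^i+\tilde O(k/\Gamma)$ with $1/2\le\lambda_i\le2$. Since $C_0$ is large, it follows that

$$|d_i|_1\lesssim k,\qquad -g\Big(\sum_i\alpha_id_i\Big)\succeq k^2|\alpha|^2\quad(\alpha\in R^q). \tag{16}$$

Let $x'$ be any point of the second piece whose image lies in the $k$-block of $x_2^*$. By (4), $g(x'-a-d_i)\le c_i$. By (13) and (15), in the second frame $x'-a=J(x')\xi+\tilde O(k/\Gamma)$. Consequently

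$$-[x'-a,d_i]\preceq k^2.$$

Let $e$ be the $v$-part of $d_i$ in the second frame. As $g(d_i)<0$, we have $|d_i|_2\le2|e|$. Choose $x'$ by property (a) for this $e$. Then $-[x'-a,d_i]\succeq k|e|$, and so $|d_i|_2\preceq k$.

By (16), on the $q$-dimensional space $E$ spanned by the $d_i$ we now have $-g\succeq|\cdot|^2$ in both frames. In either frame $E$ is a graph $u=Bv$ with $1-\|B\|\succeq1$. Its $g$-orthogonal complement $E'$ is the graph $v=B^Tu$, so $g\succeq|\cdot|^2$ on $E'$.

Define a norm by $\|\zeta\|^2=g(\zeta_{E'})-g(\zeta_E)$, where $\zeta=\zeta_E+\zeta_{E'}$. Both frame norms are $\preceq\|\cdot\|$. All three norms are self-dual with respect to $[\cdot,\cdot]$, so the reverse bounds hold too. Thus $|\cdot|_1\preceq|\cdot|_2\preceq|\cdot|_1$.

*Step 6. The measure served by one node.* Let $Y$ be the set of good points with node $\nu$, and move the origin to $a_\nu$. We claim that

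$$|Y|\preceq R^{p-2}\rho^{q-1}, \tag{17}$$

where the hidden power may depend on $C_0$. If $R\le\Gamma$, this follows from (13) and Step 5. So let $R>\Gamma$.

In the frame at $x\in Y$, (13) gives $R/2\le|x|\le3R$ and $|x_v|\preceq1$. Hence $g(x)\ge|x|^2/2$. Let $k=\Gamma$ or $\Gamma\rho$, and let $x'$ be one of the earlier points from property (b). Write

$$a'-x=b+\mu x,\qquad[b,x]=0.$$

By (14), $|[a'-x,x]|\preceq R^2+k\lesssim R^2$. Therefore $|\mu|\preceq1$ and

$$b_v=\lambda'\xi_v+\tilde O(k/\Gamma). \tag{18}$$

In particular $|b|\succeq k$.

If $x+\zeta\in Y$, then $2[x,\zeta]=-g(\zeta)+O(1)$ by (3). Also, by (4),

$$0\le h'(x+\zeta)=h'(x)+2[b+\mu x,\zeta]-g(\zeta).$$

Thus $2[b,\zeta]-(1+\mu)g(\zeta)\ge-\tilde O(k^2)$. Division by $2|b|$ gives an inequality of the form (5).

For $k=\Gamma\rho$ we have in addition $|b|\preceq k$. Indeed, $s(x')$ is within $\tilde O(\rho)$ of a multiple of $x$. If $|x_{u_1}|\ge|x|/2$, take the multiple with the same first coordinate; otherwise $R\preceq\rho$, and zero will do. The projection along $x$ onto $[x,\cdot]=0$ has bounded norm, so (14) gives the bound on $|b|$. By (18), the $q$ normalized vectors $b$ then have exterior product of norm $\succeq1$.

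By Step 5, these facts hold in one common frame, up to powers of $\log L$. Absorb $\Gamma$ in the notation and apply Lemma 4 twice. With $j=q$ and $k=\rho$, it covers $Y$ by $\tilde O((R/\rho)^{p-1})$ balls of radius $\rho$. With $j=1$ and $k=1$, it covers the part of $Y$ in each of them by $\tilde O(\rho^{n-2})$ unit balls.

On $Y$ the function $g$ varies by at most 1 and has gradient $\gtrsim R$. So each unit ball contains measure $O(1/R)$ of $Y$. Multiplying the three bounds proves (17).

Since $q-1\le p-2$, (11) and (17) give $|Y|\preceq(R\rho)^{p-2}\preceq\tau^{p-2}$. Summing over the nodes yields $L^n\preceq N\tau^{p-2}$, that is, $L^q\preceq\tau^{p-1}$. Hence $N\succeq L^{p+q/(p-1)}=L^{2\theta}$. ∎

## 4. Linear Fractional Programs with Products of Ratios in a Constraint

Consider the minimization of an affine fractional function over a compact convex set $D$, subject to one more constraint $\Phi\le0$. All denominators are assumed positive on $D$. A linear tree *resolves* the constraint to accuracy $\varepsilon$ if its accepted leaves cover the feasible points, and within $D$ we have $\Phi\le\varepsilon$ on accepted leaves and $\Phi\ge0$ on rejected ones.

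Each accepted leaf then gives a linear fractional subprogram over $D$. The best of their solutions violates the constraint by at most $\varepsilon$, and its value is at most the optimal value. This is the notion of $\varepsilon$-solution used in [11].

THEOREM 3. *Let the set $D$, the number $\sigma$ and the affine functions below be fixed, and let $\varepsilon\to0$.*

*(i) The constraint*

$$\sum_{i=1}^k\frac{\varphi_i}{f_2}\,\frac{\psi_i}{f_4}+\sigma\le0$$

*is resolved by a linear tree with $O(\varepsilon^{-(k+1)/2})$ leaves. For each $k$ there are data and a constant $C$ for which every resolving linear tree has at least $\varepsilon^{-(k+1)/2}/\log^C(1/\varepsilon)$ leaves.*

*(ii) The constraint*

$$\frac{f_1}{f_2}\,\frac{f_3}{f_4}+\frac{f_5}{f_6}+\sigma\le0$$

*is resolved by a linear tree with $O(\varepsilon^{-11/6})$ leaves.*

*Proof.* A linear inequality between ratios with one common positive denominator is linear in the original variables. This is the substitution underlying [7].

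(i) Put

$$u_i=\frac{\varphi_i+\psi_i}{2f_2},\qquad v_i=\frac{\varphi_i-\psi_i}{2f_2},\qquad z=-\sigma\frac{f_4}{f_2}.$$

Then $\Phi=(g(x)-z)f_2/f_4$. Rescale and apply Theorem 1 with $p=q=k$.

For the lower bound, let $D$ be the translated polytope $P$ from the proof of Theorem 1. Take $f_2=1$, $f_4=z$, $\sigma=-1$, $\varphi_i=u_i+v_i$ and $\psi_i=u_i-v_i$. A resolving tree gives an $O(\varepsilon)$-tree with two more leaves, and Theorem 2 applies.

(ii) Put $x_i=f_i/f_6$ for $i\le4$ and $z=-\sigma-f_5/f_6$. Then $\Phi=f(x)-z$ with $f(x)=x_1x_3/(x_2x_4)$, and $x$ lies in a box on which $x_2,x_4>0$.

Near any point, $f$ is constant on the plane through that point spanned by $(x_1,x_2,0,0)$ and $(0,0,x_3,x_4)$. Its Hessian therefore has at most two positive and at most two negative eigenvalues.

Divide the box into $O(\varepsilon^{-4/3})$ boxes with sides at most $\varepsilon^{1/3}$. On each of them, replace $f$ by its quadratic Taylor polynomial, with error $O(\varepsilon)$. The quadratic part equals $C\varepsilon^{2/3}(|u|^2-|v|^2)$ for a fixed $C$ and affine functions $(u,v)$ with values in $[-1,1]^2\times[-1,1]^2$. So each box needs only $T_{2,2}(\varepsilon^{1/3})=O(\varepsilon^{-1/2})$ leaves for accuracy $O(\varepsilon)$. The total is $O(\varepsilon^{-11/6})$. ∎

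REMARKS. (1) For $k=1$, the tree of [11] has $O(1/\varepsilon)$ leaves, and by Theorem 2 no linear tree saves more than a factor $O(\log(1/\varepsilon))$ in the worst case. For $k\ge2$, refining one ratio of each product in the same way gives order $\varepsilon^{-k}$, which part (i) improves by a power of $1/\varepsilon$.

(2) The function in (ii) is the one considered in Remark 5 of Section 2 of [11]. Refining two of its three ratios gives order $\varepsilon^{-2}$. We do not know whether $11/6$ is the best exponent for this constraint, which is not quadratic.

(3) Consider the epigraph of a convex quadratic function of rank $k\ge1$ plus a product of two affine functions, a special case of the objective in [10]. If the $k+2$ linear forms involved are independent, then $(p,q)=(k+1,1)$. By Theorems 1 and 2, the exact exponent is $(k+1)/2+1/(2k)$.

(4) We do not know whether the logarithmic factors in Theorem 2 can be removed, even for $p=q=1$.
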